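\documentclass[a4paper,reqno,10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{thm}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{remark}[definition]{Remark}
\numberwithin{equation}{section}

\newcommand{\A}{\mathbb{A}}
\newcommand{\MR}{\mathscr{MR}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\sK}{\mathsf{K}}
\DeclareMathOperator{\rb}{rb}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title[Perturbation bounds for admissibility and evolution families]{On sharp perturbation bounds for admissible observation operators and evolution families in Hilbert spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\A$ be an accretive operator with maximal regularity on a Hilbert space $X$, and let $C$ be a $\theta$-admissible observation operator for $\A$, where $1<\theta<\infty$. From the norms $\|C(\lambda+\A)^{-1}\|$ we compute a number $\rho\in[0,1]$ such that $C$ stays admissible for every $\A+B$ with maximal regularity for which $B$ has relative bound less than $\rho$. If $\A$ is self-adjoint and $\rho<1$, we construct a perturbation of relative bound $\rho$ that destroys admissibility. For $\theta>2$ the least possible value of $\rho$ is $\cos(\pi/\theta)$. We then consider operators $A(t)$ with maximal regularity such that $A(t)-\A$ has relative bound at most $a<1$ and $A(\cdot)$ has relative modulus of continuity $\omega$. Their evolution family extends to $X$ if
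\[
\int_0^\tau\omega(t)^\kappa\,\frac{dt}{t}<\infty\quad\text{for some}\quad 1<\kappa<\frac{2\pi}{\pi+2\arcsin a}.
\]
An example shows that this fails at the critical exponent, for every $a\in[0,1)$.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:1}

In what follows $X$ is a complex Hilbert space, $Y$ is a Banach space, and $D$ is a Banach space with a continuous and dense embedding into $X$. We fix $\theta\in(1,\infty)$ and $\tau>0$. For $L\in\cL(D,X)$ we write $L\in\MR$ if $L$ has maximal regularity. As $X$ is a Hilbert space, this means that $-L$, with domain $D$, generates an analytic semigroup \cite{dS64,KW04}.

Let $C\in\cL(D,Y)$, and let $-L$, with domain $D$, generate a strongly continuous semigroup. The pair $(C,L)$ is \emph{$\theta$-admissible} if, for some $\gamma>0$,
\[
\int_0^1\|Ce^{-tL}x\|_Y^\theta\,dt\le\gamma^\theta\|x\|^\theta\qquad(x\in D).
\]
If $U$ is the evolution family of the equation $\dot u(t)+A(t)u(t)=0$ on $[0,\tau]$, then $(C,A(\cdot))$ is $\theta$-admissible when for each $s\in[0,\tau)$ there is $\gamma>0$ with
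\begin{equation}\label{adm}
\int_s^\tau\|CU(t,s)x\|_Y^\theta\,dt\le\gamma^\theta\|x\|^\theta\qquad(x\in D).
\end{equation}

Kharou \cite{K21} studied, in Banach spaces, families with $A(t)\in\MR$ and
\begin{equation}\label{modulus}
\|A(t)x-A(s)x\|\le\omega(|t-s|)\|x\|_D+\eta\|x\|\qquad(t,s\in[0,\tau],\ x\in D).
\end{equation}
Assuming $\int_0^\tau(\omega(t)/t)^\theta dt<\infty$, he proved that $U$ extends from the trace space to $X$ \cite[Theorem 3.3]{K21}, and that $(C,A(\cdot))$ is $\theta$-admissible exactly when all the pairs $(C,A(t))$, $t\in[0,\tau)$, are \cite[Theorem 3.8]{K21}. To apply the second result one needs admissibility for a continuum of operators. In \cite[Section 4]{K21} it is deduced from admissibility for one self-adjoint operator $\A$, of which every $A(t)$ is a perturbation of lower order. We determine the limits of this method: how large $A(t)-\A$ may be, and how rough it may be in $t$.

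Admissibility is known to be invariant under perturbations that are themselves admissible. This is due to Hadd and Idrissi \cite{HI06}, and to El Mennaoui, Hadd and Kharou \cite{EHK22} for evolution families. Such perturbations of a generator have relative bound zero. Accretive perturbations and observations of finite rank are treated in \cite[Section 5]{JPP12}. For analytic semigroups with square function estimates, or their $L^\theta$ analogue, Le Merdy \cite{L03} and Haak and Kunstmann \cite{HK07} reduce admissibility to a resolvent bound. However, McIntosh and Yagi \cite{MY90} showed that square function estimates are not stable under small relatively bounded perturbations. Without them, $2$-admissibility follows from a resolvent bound improved by a logarithm of power greater than $1/2$ \cite{Z05}; see \cite{GMY09,S16} for related logarithmic losses.

Let $\A\in\MR$ be accretive and let $(C,\A)$ be $\theta$-admissible. With $\sup\emptyset=0$, put
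\begin{equation}\label{nu}
W(\lambda):=\lambda^{1-\frac1\theta}\|C(\lambda+\A)^{-1}\|,\qquad
\nu:=\sup\Big\{\frac1r:\ r>0,\ \int_1^\infty W(\lambda)^r\,\frac{d\lambda}{\lambda}<\infty\Big\},
\end{equation}
and
\begin{equation}\label{rho}
\sigma:=\nu+\frac12-\frac1\theta,\qquad \rho:=\sin\big(\pi\min\{\sigma,\tfrac12\}\big).
\end{equation}
In Theorem \ref{radius} we show that $\sigma\ge0$, and that $C$ is $\theta$-admissible for every $\A+B\in\MR$ such that $B$ has relative bound less than $\rho$. If $\A$ is self-adjoint and $\rho<1$, we construct a perturbation of relative bound $\rho$ for which $C$ is not admissible. The construction works for each given pair $(C,\A)$, so that in the self-adjoint case \eqref{rho} is an exact formula for the radius of admissibility. For the boundary observation of the heat equation in \cite[Section 4]{K21} and $\theta=4$, the radius is $1/\sqrt2$.

Now let $A(t)\in\MR$ satisfy \eqref{modulus}, and let each $A(t)-\A$ have relative bound at most $a<1$. Suppose that $\int_0^\tau\omega(t)^\kappa\,dt/t<\infty$ for some $\kappa$ with
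\begin{equation}\label{kappa}
1<\kappa<\kappa_a:=\frac{2\pi}{\pi+2\arcsin a}.
\end{equation}
We prove in Theorem \ref{family} that $U$ extends to $X$ and that admissibility passes from the operators $A(t)$ to $A(\cdot)$. Here $\omega(t)/t$ need not be integrable, as it must be in \cite{K21} and in the classical parametrix method \cite{T60}. The operators $A(t)$ need not be accretive either, as they are in the extension result of \cite{ACFP07}. Theorem \ref{counter} shows that both conclusions can fail for $\kappa=\kappa_a$, for every $a\in[0,1)$, already when $\A$ is the Laplacian on a bounded smooth domain. The perturbations in our counterexamples are abstract operators, and we make no claim of sharpness within the class of differential operators.

The positive results rest on an $L^q$ substitute for the square function estimate (Theorem \ref{LP}). It is proved by Stein's method of interpolation along an analytic family \cite{St56}, followed by a comparison of two operators in the spirit of \cite{AMN97}. The step from such estimates to admissibility follows the idea of \cite{L03,HK07}. The counterexamples combine a lacunary spectrum with a Toeplitz matrix whose symbol has a jump, an idea that goes back to McIntosh \cite{M72,MY90}. We use the classical Fisher--Hartwig matrix of a pure jump, which is a Cauchy matrix (see \cite{BS99}). What is new is that the exponents produced by the two methods coincide.

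Section \ref{sec:2} contains the $L^q$ estimate and the basic construction. The theorems described above are proved in Section \ref{sec:3}, and Section \ref{sec:4} applies them to the heat equation.

\section{Relative bounds and accretive operators}\label{sec:2}

From now on $\A\in\MR$ is a fixed accretive operator. It is m-accretive, and its graph norm is equivalent to $\|\cdot\|_D$. The letter $c$ denotes constants that may change from line to line, and $L^q_*$ refers to the measure $d\lambda/\lambda$.

\begin{definition}
The relative bound $\rb(B)$ of $B\in\cL(D,X)$ is the infimum of all $a\ge0$ for which there is $\eta\ge0$ with
\begin{equation}\label{rel}
\|Bx\|\le a\|\A x\|+\eta\|x\|\qquad(x\in D).
\end{equation}
\end{definition}

The map $\rb$ is a seminorm. It vanishes on operators of finite rank, because a functional on $D$ has the form $\langle(1+\A)\,\cdot\,,y\rangle$ and $y$ can be approximated from $D(\A^*)$. Accretivity gives $\|(\lambda_0+\A)x\|^2\ge\|\A x\|^2+\lambda_0^2\|x\|^2$ for $\lambda_0>0$. So if \eqref{rel} holds and $a'>a$, there is $\lambda_0\ge1$, depending only on $a,a',\eta$, such that
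\begin{equation}\label{factor}
\lambda_0+\A+B=(I+K)(\lambda_0+\A),\qquad K\in\cL(X),\quad\|K\|\le a'.
\end{equation}
If $A\ge0$ is self-adjoint and $\|K\|<1$, the identity
\begin{equation}\label{neumann}
\lambda+(I+K)A=\big(I+KA(\lambda+A)^{-1}\big)(\lambda+A)
\end{equation}
gives $\|\lambda(\lambda+(I+K)A)^{-1}\|\le(1-\|K\|)^{-1}$ for $\re\lambda>0$. Thus $-(I+K)A$ generates a bounded analytic semigroup. In particular,
\begin{equation}\label{sa}
\A\text{ self-adjoint and }\rb(B)<1\quad\Longrightarrow\quad\A+B\in\MR .
\end{equation}

\begin{lemma}\label{accretive}
Let $A$ be m-accretive, let $S:=(A^*A)^{1/2}$, and let $E$ be the spectral measure of $S$. For $\lambda>0$ the operators $T_\lambda:=\lambda(\lambda+A)^{-1}$ and $G_\lambda:=A(\lambda+A)^{-1}$ are contractions, and
\begin{equation}\label{TS}
\|T_\lambda S(\mu+S)^{-1}\|\le(\lambda/\mu)^{1/2}\qquad(\mu>0).
\end{equation}
If $R\ge1$, $E_-:=E([0,\lambda/R))$ and $E_+:=E([\lambda R,\infty))$, then each of $G_\lambda E_-$, $E_-G_\lambda$, $T_\lambda E_+$ and $E_+T_\lambda$ has norm at most $R^{-1/2}$.
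\end{lemma}

\begin{proof}
We have $T_\lambda+G_\lambda=I$ and $\re\langle G_\lambda x,T_\lambda x\rangle\ge0$. Hence $V\in\{T_\lambda,G_\lambda\}$ satisfies $\|Vx\|^2\le\re\langle Vx,x\rangle$ for all $x$. This is equivalent to $\|2V-I\|\le1$, so it also holds for $V^*$. Therefore $\|V\|\le1$ and, for every bounded self-adjoint $H$,
\[
\max\{\|VH\|^2,\|HV\|^2\}\le\|HVH\|.
\]
Since $\|Sx\|=\|Ax\|$ on $D(S)=D(A)$, we have $\|G_\lambda x\|\le\|Sx\|/\lambda$ and $\|ST_\lambda\|\le\lambda$. It follows that $\|G_\lambda E_-\|\le1/R$, $\|E_+T_\lambda\|\le1/R$ and $\|S(\mu+S)^{-1}T_\lambda\|\le\lambda/\mu$. Now take $H=E_-$, $H=E_+$ and $H=S(\mu+S)^{-1}$.
\end{proof}

We write $\Psi_\lambda(L):=\lambda L(\lambda+L)^{-2}$. The next theorem is the source of all our positive results.

\begin{thm}\label{LP}
Let $A$ be m-accretive and invertible, let $\|K\|\le a<1$, and put $L:=(I+K)A$. If
\begin{equation}\label{q}
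0<\frac1q<\frac12-\frac{\arcsin a}{\pi},
\end{equation}
then there is $c$, depending only on $a$ and $q$, such that
\[
\Big(\int_0^\infty\|\Psi_\lambda(L)x\|^q\,\frac{d\lambda}{\lambda}\Big)^{1/q}\le c\|x\|\qquad(x\in X).
\]
\end{thm}

\begin{proof}
If $M\in\cL(X)$ and $\re M\ge m>0$, then $\lambda+MA=M(\lambda M^{-1}+A)$ is invertible for $\lambda>0$, because $\lambda M^{-1}$ is bounded and coercive. From $\re\langle(\lambda+MA)v,Av\rangle\ge m\|Av\|^2$ we get
\begin{equation}\label{res}
\|MA(\lambda+MA)^{-1}\|\le\|M\|/m,\qquad\|\lambda(\lambda+MA)^{-1}\|\le1+\|M\|/m .
\end{equation}
The same holds for $S=(A^*A)^{1/2}$ in place of $A$. Now let $M:=I+K$ and $L_0:=MS$.

\emph{Step 1: the estimate for $L_0$.} Choose $\phi$ with $\arcsin a<\phi<\pi(\frac12-\frac1q)$ and put $\phi_1:=\phi/(1-\frac2q)$, so that $\phi<\phi_1<\pi/2$. Then $M=e^{i\phi}P+e^{-i\phi}Q$ with the self-adjoint operators
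\[
P:=\frac{\im(e^{i\phi}M)}{\sin2\phi},\qquad Q:=-\frac{\im(e^{-i\phi}M)}{\sin2\phi}.
\]
Both lie between $p_0:=(\sin\phi-a)/\sin2\phi>0$ and $p_1:=(\sin\phi+a)/\sin2\phi$. On the strip $0\le\re z\le\phi_1$ define $M_z:=e^{iz}P+e^{-iz}Q$. We have $M_\phi=M$ and
\[
\re M_z\ge2p_0\cos\phi_1\cosh(\im z),\qquad\|M_z\|\le2p_1\cosh(\im z).
\]
By \eqref{res}, $\|\Psi_\lambda(M_zS)\|\le c$ for all $\lambda>0$ and all $z$ in the strip. This operator is holomorphic in $z$, since $M_zS(\lambda+M_zS)^{-1}=M_z(M_z+\lambda S^{-1})^{-1}$.

If $\re z=0$, then $M_z$ is positive and $M_zS=M_z^{1/2}S_zM_z^{-1/2}$, where $S_z:=M_z^{1/2}SM_z^{1/2}$ is self-adjoint, positive and invertible. The spectral theorem gives $\int_0^\infty\|\Psi_\lambda(S_z)x\|^2d\lambda/\lambda=\|x\|^2/6$. Hence
\[
\int_0^\infty\|\Psi_\lambda(M_zS)x\|^2\,\frac{d\lambda}{\lambda}\le\frac{p_1}{6p_0}\|x\|^2\qquad(\re z=0).
\]
Let $g$ be a simple $X$-valued function with compact support in $(0,\infty)$ and norm one in $L^{q'}_*$. The function
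\[
z\mapsto\int_{\{g\neq0\}}\|g(\lambda)\|^{\frac{q'}2(1+z/\phi_1)-1}\,\langle\Psi_\lambda(M_zS)x,g(\lambda)\rangle\,\frac{d\lambda}{\lambda}
\]
is bounded and holomorphic on the strip. By the two estimates above, its modulus is at most $c\|x\|$ on both boundary lines. At $z=\phi$ the exponent of $\|g(\lambda)\|$ is zero. The three lines theorem and duality prove the assertion for $L_0$.

\emph{Step 2: from $L_0$ to $L$.} We claim that
\begin{equation}\label{almost}
\|\Psi_\lambda(L)\Psi_\mu(L_0)\|\le c\min\{\lambda/\mu,\mu/\lambda\}^{1/2}.
\end{equation}
For $\mu\le\lambda$ this follows from $\|\Psi_\lambda(L)v\|\le c\lambda^{-1}\|Lv\|\le c\lambda^{-1}\|L_0v\|$ and $\|L_0\Psi_\mu(L_0)\|\le c\mu$. For $\mu>\lambda$ write
\[
\Psi_\lambda(L)\Psi_\mu(L_0)=L(\lambda+L)^{-1}\cdot\lambda(\lambda+L)^{-1}M\cdot S(\mu+S)^{-1}\cdot\mu(\mu+S)(\mu+L_0)^{-2}.
\]
The first and last factors are uniformly bounded. As $M(\lambda+A)=\lambda+L+\lambda K$, the second factor equals $(I+\lambda(\lambda+L)^{-1}K)T_\lambda$. So \eqref{almost} follows from \eqref{TS}.

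Put $V_\mu:=\mu(\mu+L_0)^{-1}$. Then $\mu\frac{d}{d\mu}(3V_\mu^2-2V_\mu^3)=6\Psi_\mu(L_0)^2$, and $V_\mu$ tends strongly to $0$ as $\mu\to0$ and to $I$ as $\mu\to\infty$. Thus $x=6\int_0^\infty\Psi_\mu(L_0)^2x\,d\mu/\mu$ as an improper integral, and
\[
\|\Psi_\lambda(L)x\|\le c\int_0^\infty\min\{\lambda/\mu,\mu/\lambda\}^{1/2}\,\|\Psi_\mu(L_0)x\|\,\frac{d\mu}{\mu}.
\]
Young's convolution inequality and Step 1 finish the proof.
\end{proof}

\begin{corollary}\label{LPsg}
Let $L=\A+B\in\MR$, where $B$ satisfies \eqref{rel} with $a<1$, and let $q$ satisfy \eqref{q}. Then
\[
\Big(\int_0^1\big(t\|e^{-tL}x\|_D\big)^q\,\frac{dt}{t}\Big)^{1/q}\le c\|x\|\qquad(x\in X).
\]
The constant depends on $L$ only through $a$, $\eta$ and a bound for $\|e^{-tL}\|+t\|Le^{-tL}\|$ on $(0,1]$.
\end{corollary}

\begin{proof}
Choose $a'\in(a,1)$ for which \eqref{q} still holds, and put $L_1:=\lambda_0+L$ with $\lambda_0$ as in \eqref{factor}. For $t\in(0,1]$,
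\[
t\|e^{-tL}x\|_D\le c\|tL_1e^{-tL}x\|=c\|(I+tL_1)^2e^{-tL}\Psi_{1/t}(L_1)x\|\le c\|\Psi_{1/t}(L_1)x\|.
\]
Apply Theorem \ref{LP} with $A=\lambda_0+\A$.
\end{proof}

We turn to the lower bounds, beginning in finite dimension. Let $\mathbf 1:=(1,\dots,1)^\top$.

\begin{lemma}\label{cauchy}
Let $\beta\in[0,\frac12)$ and $N\in\mathbb N$. There are an $N\times N$ matrix $\sK=\sK_{\beta,N}$ with $\|\sK\|\le\sin\pi\beta$, and numbers $z_m,w_m$ with
\[
|z_m|\le\sin\pi\beta,\qquad w_m\ge m^\beta\qquad(1\le m\le N),
\]
with the following property. If $|g|\le1$ and $\Gamma=\operatorname{diag}(1,\dots,1,g,0,\dots,0)$, with $g$ in position $m$, then the $m$-th coordinate of $(I+\sK\Gamma)^{-1}\mathbf 1$ is $w_m(1+z_m)/(1+gz_m)$.
\end{lemma}

\begin{proof}
For $\beta=0$ take $\sK=0$, $z_m=0$ and $w_m=1$. For $\beta>0$ put $\phi:=\pi\beta$ and
\[
I+\sK:=\frac{\sin\phi\cos\phi}{\pi}\Big(\frac1{k-j+\beta}\Big)_{j,k=1}^N .
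\]
This is the compression to $\operatorname{span}\{e^{it},\dots,e^{iNt}\}\subset L^2(0,2\pi)$ of multiplication by $\cos\phi\;e^{i\beta(t-\pi)}$. Since $|1-\cos\phi\;e^{is}|\le\sin\phi$ for $|s|\le\phi$, we get $\|\sK\|\le\sin\phi$.

The first $m$ equations of $(I+\sK\Gamma)\xi=\mathbf 1$ involve only $\xi_1,\dots,\xi_m$. Split the upper left $m\times m$ corner of $\sK$ into blocks $\sK_{11},\sK_{12},\sK_{21},\sK_{22}$ according to $\mathbb C^{m-1}\oplus\mathbb C$. Eliminating $\xi_1,\dots,\xi_{m-1}$ gives
\[
(1+gz_m)\xi_m=1-\sK_{21}(I+\sK_{11})^{-1}\mathbf 1,\qquad z_m:=\sK_{22}-\sK_{21}(I+\sK_{11})^{-1}\sK_{12}.
\]
With $y:=-(I+\sK_{11})^{-1}\sK_{12}$, the corner maps $(y,1)$ to $(-y,z_m)$. Hence $|y|^2+|z_m|^2\le(|y|^2+1)\sin^2\phi$, and so $|z_m|\le\sin\phi$. As $(1+gz_m)\xi_m$ does not depend on $g$, the asserted formula holds if $w_m$ denotes the value of $\xi_m$ for $g=1$.

To compute $w_m$, consider the partial fraction expansion
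\[
\prod_{j=1}^m\frac{j-z}{j+\beta-z}=1-\sum_{k=1}^m\frac{v_k}{k+\beta-z}.
\]
Setting $z=j$ gives $\sum_kv_k/(k-j+\beta)=1$ for $1\le j\le m$. Therefore $w_m=\pi v_m/(\sin\phi\cos\phi)$. The residue at $z=m+\beta$ gives $v_m=\beta\prod_{l=1}^{m-1}(1+\beta/l)$. Since $1+\beta/l\ge(1+1/l)^\beta$, we obtain $w_m\ge v_m/\beta\ge m^\beta$.
\end{proof}

We now place these matrices at widely separated frequencies of $\A$. Let $E$, $T_\lambda$ and $G_\lambda$ be as in Lemma \ref{accretive} with $A=\A$. Let $\frac12>\beta_1\ge\beta_2\ge\dots\ge0$. Suppose that for each $i\in\mathbb N$ we are given a \emph{block}, which consists of numbers $N_i\in\mathbb N$, $R_i\ge2$ and $\lambda_{i,1}>\dots>\lambda_{i,N_i}>0$, and of unit vectors
\[
e_{i,m}\in E(J_{i,m})X,\qquad J_{i,m}:=[\lambda_{i,m}/R_i,\ \lambda_{i,m}R_i).
\]
We require all the intervals $J_{i,m}$ to be pairwise disjoint. The vectors $e_{i,m}$ are then orthonormal and belong to $D$. Let $K$ act as $\sK_{\beta_i,N_i}$ on the span of $e_{i,1},\dots,e_{i,N_i}$ for each $i$, and as $0$ on the orthogonal complement of all these vectors. Put
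\begin{equation}\label{construction}
B:=K\A,\qquad L:=\A+B,\qquad x_i:=N_i^{-1/2}\sum_{m=1}^{N_i}e_{i,m}.
\end{equation}

\begin{lemma}\label{transplant}
We have $\rb(B)\le\lim_i\sin\pi\beta_i$, and $\lambda+L$ is invertible for all $\lambda>0$. Let $\lambda\in[\lambda_{i,m},2\lambda_{i,m}]$, $y:=(\lambda+\A)(\lambda+L)^{-1}x_i$ and $g:=\langle G_\lambda e_{i,m},e_{i,m}\rangle$. Then $\|y\|\le c$ and $E(J_{i,m})y=\zeta e_{i,m}$, where
\[
\Big|\zeta-N_i^{-1/2}\,w_m\frac{1+z_m}{1+gz_m}\Big|\le cR_i^{-1/2}.
\]
Here $z_m,w_m$ belong to $\sK_{\beta_i,N_i}$, and $c$ depends only on $\beta_1$.
\end{lemma}

\begin{proof}
For each $i$, $K$ is the sum of an operator of finite rank and one of norm at most $\sin\pi\beta_i$. This gives the bound for $\rb(B)$. As $\|K\|\le\sin\pi\beta_1<1$, formula \eqref{neumann} shows that $\lambda+L$ is invertible and that $y=(I+KG_\lambda)^{-1}x_i$. So $\|y\|\le c$, and $y=x_i-KG_\lambda y$ lies in the closed span $Z$ of all the vectors $e_{j,n}$. In particular $E(J_{i,m})y$ is a multiple of $e_{i,m}$. Moreover $y=(I+K\widetilde\Gamma)^{-1}x_i$, where $\widetilde\Gamma$ is the compression of $G_\lambda$ to $Z$.

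Write $Z=Z_+\oplus\mathbb Ce_{i,m}\oplus Z_-$, where $Z_+$ and $Z_-$ correspond to the intervals to the right and to the left of $J_{i,m}$. Let $\Gamma:=I\oplus g\oplus0$, and view $\widetilde\Gamma-\Gamma$ as a $3\times3$ operator matrix. Its central entry is zero. The entries that involve $Z_-$ are entries of $G_\lambda$. The other three involve $Z_+$ and are entries of $-T_\lambda$. By Lemma \ref{accretive} with $R=R_i/2$, all entries have norm at most $(2/R_i)^{1/2}$. Since $\Gamma$ and $\widetilde\Gamma$ are contractions,
\[
\|y-(I+K\Gamma)^{-1}x_i\|\le3(1-\|K\|)^{-2}(2/R_i)^{1/2}.
\]
The span of the $i$-th block is invariant under $K$ and $\Gamma$, and Lemma \ref{cauchy} applies there.
\end{proof}

Finally, we recall two facts on evolution families. Let $A(\cdot):[0,\tau]\to\cL(D,X)$ be strongly measurable with $A(t)\in\MR$ for all $t$, and let \eqref{modulus} hold with a continuous $\omega$ such that $\omega(0)=0$. Let $p\in(1,\infty)$ and $\mathrm{Tr}_p:=(X,D)_{1-1/p,p}$. By \cite[Theorem 2.7, Lemma 2.2, Proposition 2.3]{ACFP07}, for $x\in\mathrm{Tr}_p$ and $f\in L^p(s,\tau;X)$ the problem
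\[
\dot u(t)+A(t)u(t)=f(t)\quad\text{a.e. on }[s,\tau],\qquad u(s)=x,
\]
has a unique solution in $W^{1,p}(s,\tau;X)\cap L^p(s,\tau;D)$. The solutions with $f=0$ define an evolution family $U$ on $\mathrm{Tr}_p$, and for $x\in D$ they do not depend on $p$. Secondly, by \cite[Lemma 2.7]{K21} there are $M_0$ and $r_0$ with $\|(\lambda+A(s))^{-1}\|\le M_0/(1+|\lambda|)$ for $\re\lambda\ge r_0$ and all $s$. Hence on the time interval $(0,1]$ the analytic semigroup bounds and the maximal regularity constants of the operators $A(s)$ are uniform in $s$.

\section{Main results}\label{sec:3}

\begin{definition}
Let $C\in\cL(D,Y)$ and define $W$, $\nu$ and $\sigma$ by \eqref{nu} and \eqref{rho}. We say that $C$ satisfies the $\theta$-Weiss condition if $W$ is bounded on $[1,\infty)$. If moreover $\sigma\ge0$, the number $\rho$ in \eqref{rho} is called the radius of $(C,\A)$.
\end{definition}

By the resolvent identity, $W(\lambda)\le4W(\mu)$ whenever $\frac12\le\lambda/\mu\le2$. So the integral in \eqref{nu} is finite exactly when $\sum_{k\ge0}W(2^k)^r$ is.

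We also record a necessary condition for admissibility. Let $(C,L)$ be $\theta$-admissible and $x\in D$. For a sufficiently large $\lambda_0$, independent of $x$, the function $f(t):=e^{-\lambda_0t}\|Ce^{-tL}x\|_Y$ has norm at most $c\|x\|$ in $L^\theta(0,\infty)$. For $\lambda\ge2\lambda_0$,
\[
\lambda^{1-\frac1\theta}\|C(\lambda+L)^{-1}x\|_Y\le\int_0^\infty H(\lambda t)\,t^{\frac1\theta}f(t)\,\frac{dt}{t},\qquad H(s):=s^{1-\frac1\theta}e^{-s/2}.
\]
Both $\int_0^\infty H(s)\,ds/s$ and $\sup_t\sum_kH(2^kt)$ are finite. H\"older's inequality therefore gives
\begin{equation}\label{necessary}
\Big(\sum_{2^k\ge2\lambda_0}\big\|2^{k(1-\frac1\theta)}C(2^k+L)^{-1}x\big\|_Y^\theta\Big)^{1/\theta}\le c\|x\|\qquad(x\in D).
\end{equation}
In particular, $\theta$-admissibility of $(C,\A)$ implies the $\theta$-Weiss condition.

\begin{thm}\label{radius}
Let $\A\in\MR$ be accretive and let $C\in\cL(D,Y)$ satisfy the $\theta$-Weiss condition.
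\begin{itemize}
\item[\rm(i)] If $\sigma>0$, $\rb(B)<\rho$ and $\A+B\in\MR$, then $(C,\A+B)$ is $\theta$-admissible.
\item[\rm(ii)] If $0\le\sigma<\frac12$, there is $B\in\cL(D,X)$ with $\rb(B)\le\rho$ such that either $-(\A+B)$ is not a generator or $(C,\A+B)$ is not $\theta$-admissible. If $\A$ is self-adjoint, then $\A+B\in\MR$, $\rb(B)=\rho$, and $(C,\A+B)$ is not $\theta$-admissible.
\item[\rm(iii)] If $\sigma<0$, then $(C,\A)$ is not $\theta$-admissible.
\end{itemize}
\end{thm}

\begin{proof}
(i) Put $L:=\A+B$ and let \eqref{rel} hold with $a<\rho$. Then
\[
b:=\frac12-\frac{\arcsin a}{\pi}>\max\Big\{0,\frac1\theta-\nu\Big\}.
\]
If $b>1/\theta$, take $q:=\theta$ and $r:=\infty$. Otherwise choose $1/q$ strictly between $\max\{0,\frac1\theta-\nu\}$ and $b$, and put $\frac1r:=\frac1\theta-\frac1q\in(0,\nu)$. In both cases \eqref{q} holds, $\frac1q+\frac1r=\frac1\theta$, and $W\in L^r_*(1,\infty)$.

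Let $x\in D$ and $v(t):=Ce^{-tL}x$. For $t\in(0,1]$,
\begin{align*}
t\|\dot v(t)\|_Y&\le t\,\|C(t^{-1}+\A)^{-1}\|\,\|(t^{-1}+\A)e^{-tL/2}\|\,\|Le^{-tL/2}x\|\\
&\le c\,t^{-1/\theta}\,W(1/t)\cdot t\|e^{-tL/2}x\|_D .
\end{align*}
By H\"older's inequality and Corollary \ref{LPsg}, $\|t\dot v\|_{L^\theta(0,1;Y)}\le c\|x\|$. Hardy's inequality now gives
\[
\|v\|_{L^\theta(0,1;Y)}\le\|v(1)\|_Y+\theta\|t\dot v\|_{L^\theta(0,1;Y)}\le c\|x\|.
\]
The constant depends on $L$ only through the quantities listed in Corollary \ref{LPsg}.

(ii) and (iii). Put $F_\lambda:=\lambda^{1-1/\theta}C(\lambda+\A)^{-1}$, so that $\|F_\lambda\|=W(\lambda)$, and let $\alpha:=\frac12\min\{\frac1\theta,1-\frac1\theta\}$. We first show that
\begin{equation}\label{window}
\big\|F_\lambda\big(I-E([\lambda/R,\lambda R))\big)\big\|\le cR^{-\alpha}\qquad(\lambda\ge R\ge1).
\end{equation}
The Weiss condition gives $\|Cv\|_Y\le c\mu^{1/\theta-1}(\mu\|v\|+\|\A v\|)$ for $\mu\ge1$ and $v\in D$. Let $\|x\|\le1$, and use Lemma \ref{accretive}. For $v=(\lambda+\A)^{-1}E_-x$ we have $\|v\|\le1/\lambda$ and $\|\A v\|\le R^{-1/2}$, and we take $\mu=\lambda R^{-1/2}$. For $v=(\lambda+\A)^{-1}E_+x$ we have $\|v\|\le R^{-1/2}/\lambda$ and $\|\A v\|\le1$, and we take $\mu=\lambda R^{1/2}$. This proves \eqref{window}.

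In case (ii) let $\beta_i\in(\sigma,\frac12)$ decrease to $\sigma$. In case (iii) let $\beta_i:=0$, so that $B=0$ in \eqref{construction}. In both cases
\[
\nu<\nu_i:=\beta_i-\frac12+\frac1\theta<1 .
\]
We choose the blocks inductively. Suppose the first $i-1$ blocks are chosen, and take an integer $k_0\ge i$ such that their intervals lie in $[0,2^{k_0})$. Fix $\delta\in(\nu,\nu_i)$. There are arbitrarily large $n$ such that
\begin{equation}\label{many}
W(2^k)\ge n^{-\delta}\quad\text{for at least $n$ integers }k>k_0 .
\end{equation}
Otherwise the decreasing rearrangement of $(W(2^k))_{k>k_0}$ would be $O(n^{-\delta})$, which would give $\nu\ge\delta$.

For such an $n$, taken large, put
\[
h:=\lceil(2/\alpha)\log_2n\rceil,\qquad R_i:=2^h,\qquad N_i:=\lfloor n/(2h)\rfloor .
\]
Then $R_i^{-1/2}\le R_i^{-\alpha}\le n^{-2}$. List the integers in \eqref{many} in increasing order and keep those in positions $2h,4h,\dots,2hN_i$. Let $\lambda_{i,1}>\dots>\lambda_{i,N_i}$ be the corresponding numbers $2^k$. The intervals $J_{i,m}$ are disjoint and lie in $[2^{k_0},\infty)$. By \eqref{window} and \eqref{many}, for large $n$ there are unit vectors $e_{i,m}\in E(J_{i,m})X$ with $\|F_{\lambda_{i,m}}e_{i,m}\|_Y\ge\frac12n^{-\delta}$.

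The constant in Lemma \ref{transplant} depends only on $\beta_1$, so the following estimates hold however the later blocks are chosen. Let $m\ge N_i/2$ and $\lambda=\lambda_{i,m}$, and let $y$ and $\zeta$ be as in that lemma. With $c_0:=(1-\sin\pi\beta_1)/4$ we have $|\zeta|\ge c_0N_i^{\beta_i-1/2}-cn^{-2}$. Using \eqref{window} once more,
\[
\|\lambda^{1-\frac1\theta}C(\lambda+L)^{-1}x_i\|_Y=\|F_\lambda y\|_Y\ge\tfrac12n^{-\delta}|\zeta|-cn^{-2}\ge\tfrac{c_0}4\,n^{-\delta}N_i^{\beta_i-1/2}
\]
for large $n$, because $n^{-\delta}N_i^{\beta_i-1/2}\ge n^{-3/2}$. Summing over these $m$ gives
\[
\Big(\sum_{k\ge i}\big\|2^{k(1-\frac1\theta)}C(2^k+L)^{-1}x_i\big\|_Y^\theta\Big)^{1/\theta}\ge\tfrac{c_0}8\,n^{-\delta}N_i^{\nu_i}.
\]
Now $N_i$ is of order $n/\log n$ and $\nu_i>\delta$. We fix $n$ so large that the right-hand side exceeds $i$. This completes the choice of the $i$-th block.

As $\|x_i\|=1$, the resulting operator $L$ violates \eqref{necessary} for every $\lambda_0$. This proves (iii) and, since $\rb(B)\le\sin\pi\sigma$ in case (ii), the first assertion of (ii). The second follows from \eqref{sa} and (i).
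\end{proof}

\begin{corollary}\label{cos}
Let $\A\in\MR$ be accretive and let $(C,\A)$ be $\theta$-admissible.
\begin{itemize}
\item[\rm(i)] If $\theta>2$, then $(C,\A+B)$ is $\theta$-admissible whenever $\A+B\in\MR$ and $\rb(B)<\cos(\pi/\theta)$. For every unbounded self-adjoint $\A$ and $C=\A^{1/\theta}$, this fails for some $B$ with $\rb(B)=\cos(\pi/\theta)$.
\item[\rm(ii)] If $\theta=2$, then admissibility survives all perturbations of sufficiently small relative bound if and only if $W\in L^r_*(1,\infty)$ for some $r<\infty$.
\end{itemize}
\end{corollary}

\begin{proof}
(i) We have $\sigma\ge\frac12-\frac1\theta$, so $\rho\ge\cos(\pi/\theta)$. For $C=\A^{1/\theta}$ the spectral theorem gives $W\le1$, and $W(\lambda)\ge\frac12$ for every $\lambda>0$ in the spectrum of $\A$. Hence $\nu=0$ and $\rho=\cos(\pi/\theta)$.

(ii) Here $\sigma=\nu$, and perturbations of small relative bound preserve the class $\MR$. Apply Theorem \ref{radius}.
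\end{proof}

\begin{remark}
Let $\theta=2$ and let $W(\lambda)$ be comparable to $(\log\lambda)^{-\nu}$ for large $\lambda$, where $0\le\nu\le\frac12$. Then $\rho=\sin\pi\nu$. The radius thus grows from $0$ at the Weiss condition to $1$ at the limiting exponent of Zwart's condition \cite{Z05}. Note also that $\rb(B)$ is an infimum. For $0<\rho<1$, Theorem \ref{radius} does not decide what happens if \eqref{rel} holds with $a=\rho$ itself.
\end{remark}

For families of operators we use the following condition, in which $a\in[0,1)$ and $\kappa\in(1,\infty)$.
\begin{itemize}
\item[$\mathbf{(H_{a,\kappa})}$] $A(\cdot):[0,\tau]\to\cL(D,X)$ is strongly measurable, $A(t)\in\MR$ and $\rb(A(t)-\A)\le a$ for all $t$, and \eqref{modulus} holds with a continuous $\omega\ge0$ such that $\omega(0)=0$ and $\int_0^\tau\omega(t)^\kappa\,dt/t<\infty$.
\end{itemize}
A modulus that satisfies the relative $p$-Dini condition of \cite{K21} satisfies this integral condition for every $\kappa$. Recall from \eqref{kappa} that $1/\kappa_a=\frac12+\frac1\pi\arcsin a$.

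\begin{thm}\label{family}
Let $\A\in\MR$ be accretive and assume $\mathbf{(H_{a,\kappa})}$ with $1<\kappa<\kappa_a$. Let $C\in\cL(D,Y)$.
\begin{itemize}
\item[\rm(i)] $U$ extends to a bounded, strongly continuous evolution family on $X$.
\item[\rm(ii)] If $s\in[0,\tau)$ and $(C,A(s))$ is $\theta$-admissible, then \eqref{adm} holds for this $s$.
\item[\rm(iii)] If $(C,\A)$ is $\theta$-admissible and $a<\rho$, then \eqref{adm} holds with $\gamma$ independent of $s$.
\end{itemize}
\end{thm}

\begin{proof}
Choose $a'\in(a,1)$ with $\kappa<\kappa_{a'}$, and with $a'<\rho$ in case (iii). By \eqref{modulus} and the compactness of $[0,\tau]$, the operators $A(s)-\A$ satisfy \eqref{rel} with the constant $a'$ and a common lower order constant. Put $b:=1/\kappa$ and $1/q:=1-b$. Then \eqref{q} holds for $a'$, and Corollary \ref{LPsg} reads
\begin{equation}\label{weighted}
\|t^be^{-tA(s)}x\|_{L^q(0,1;D)}\le c\|x\|\qquad(x\in X).
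\end{equation}
Here and below $c$ does not depend on $s$.

(i) Let $x\in D$, $L:=A(s)$ and $0<t_0\le\min\{1,\tau-s\}$. On $[0,t_0]$ put $u(t):=U(s+t,s)x$ and $f(t):=(L-A(s+t))u(t)$. Then
\begin{equation}\label{duhamel}
u(t)=e^{-tL}x+\int_0^te^{-(t-r)L}f(r)\,dr,
\end{equation}
and so
\[
t^bu(t)=t^be^{-tL}x+\int_0^te^{-(t-r)L}r^bf(r)\,dr+\int_0^t(t^b-r^b)e^{-(t-r)L}f(r)\,dr .
\]
We estimate the three terms in $L^q(0,t_0;D)$. For the first we use \eqref{weighted}, and for the second the maximal regularity of $L$. For the third we use $t^b-r^b\le(t-r)^b$, Minkowski's inequality and \eqref{weighted}. Together with \eqref{duhamel}, this shows that the finite quantity
\[
\mathcal N:=\sup_{[0,t_0]}\|u\|+\|t^bu\|_{L^q(0,t_0;D)}
\]
satisfies $\mathcal N\le c\big(\|x\|+\|f\|_{L^1(0,t_0;X)}+\|t^bf\|_{L^q(0,t_0;X)}\big)$, with $c$ independent of $t_0$. On the other hand, $\|f(t)\|\le\omega(t)\|u(t)\|_D+\eta\|u(t)\|$. H\"older's inequality gives
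\[
\|f\|_{L^1}+\|t^bf\|_{L^q}\le\Big[\Big(\int_0^{t_0}\omega(t)^\kappa\,\frac{dt}{t}\Big)^{1/\kappa}+\max_{[0,t_0]}\omega+2\eta t_0\Big]\mathcal N .
\]
The bracket tends to $0$ with $t_0$. Hence there is $\delta\in(0,1]$, independent of $s$, such that
\begin{equation}\label{absorbed}
\mathcal N+\|f\|_{L^1(0,t_0;X)}\le c\|x\|\qquad\text{for }t_0:=\min\{\delta,\tau-s\}.
\end{equation}
As $D$ is dense in $\mathrm{Tr}_q$, we obtain $\|U(t,s)x\|\le c\|x\|$ for $x\in\mathrm{Tr}_q$ and $0\le t-s\le\delta$. The evolution law removes the restriction on $t-s$, and (i) follows by density.

(ii) Let $\gamma_s$ be the admissibility constant of $(C,L)$. For $g\in C([0,t_0];D)$, Minkowski's inequality gives
\[
\Big\|C\int_0^{\cdot}e^{-(\cdot-r)L}g(r)\,dr\Big\|_{L^\theta(0,t_0;Y)}\le\gamma_s\|g\|_{L^1(0,t_0;X)} .
\]
By density and maximal regularity this holds for all $g\in L^\theta(0,t_0;X)$, in particular for $f$. So \eqref{duhamel} and \eqref{absorbed} yield $\|Cu\|_{L^\theta(0,t_0;Y)}\le c\gamma_s\|x\|$.

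If $s+\delta<\tau$, let $v(t):=(t-s)U(t,s)x$ for $t\ge s$ and $v(t):=0$ for $t<s$. Then $v(0)=0$, and $\dot v+A(\cdot)v$ equals $U(\cdot,s)x$ on $[s,\tau]$ and $0$ elsewhere. By (i) and the maximal regularity of $A(\cdot)$ on $[0,\tau]$, we have $\|v\|_{L^\theta(0,\tau;D)}\le c\|x\|$. Thus $\|CU(\cdot,s)x\|_{L^\theta(s+\delta,\tau;Y)}\le c\delta^{-1}\|x\|$, and \eqref{adm} holds with $\gamma=c(1+\gamma_s)$.

(iii) The proof of Theorem \ref{radius}(i) gives $\sup_s\gamma_s<\infty$.
\end{proof}

\begin{remark}\label{affine}
The inequality $a<\rho$ in (iii) cannot be relaxed, even for affine families. Let $\A$ be self-adjoint, let $\rho<1$, and take $B$ from Theorem \ref{radius}(ii). The family $A(t):=\A+(1-t/\tau)B$ satisfies $\mathbf{(H_{\rho,\kappa})}$ for every $\kappa$. As $(C,A(0))$ is not $\theta$-admissible, neither is $(C,A(\cdot))$, by \cite[Theorem 3.8]{K21}.
\end{remark}

The inequality $\kappa<\kappa_a$ cannot be relaxed either.

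\begin{thm}\label{counter}
Let $\A\ge0$ be self-adjoint, with an eigenvalue in $[2^k,2^{k+1})$ for every large $k$. Let $a\in[0,1)$ and $\kappa=\kappa_a$. There are a continuous family $A(\cdot):[0,\tau]\to\cL(D,X)$ satisfying $\mathbf{(H_{a,\kappa})}$, a bounded functional $C$ on $X$, and vectors $x_i\in D$ with $\|x_i\|=1$ such that
\[
|CU(t,0)x_i|\ge i-\frac ct\qquad(i\in\mathbb N,\ 0<t\le\tau).
\]
Consequently no $U(t,0)$ with $t>0$ has a bounded extension to $X$. Moreover, for every $\theta$, the functional $C$ is $\theta$-admissible for each $A(t)$ but not for $A(\cdot)$.
\end{thm}

\begin{proof}
For $k\ge k_*$, where $k_*\ge2$, let $e_k$ be a unit eigenvector with eigenvalue $\mu_k\in[2^k,2^{k+1})$. Put $\beta:=\frac1\pi\arcsin a$, let $\beta_i\in(\beta,\frac12)$ decrease to $\beta$, and put $b_k:=k^{-1/2-\beta}(\log k)^{-2}$.

\emph{Step 1: the blocks.} Suppose that the intervals of the first $i-1$ blocks lie in $[0,2^{k_0})$, where $k_0\ge k_*$ is an integer. For a large $N$ put
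\[
N_i:=N,\quad h:=\lceil2\log_2N\rceil,\quad R_i:=2^h,\quad I_i:=\{k_0+3hl:1\le l\le N\}.
\]
Let $\lambda_{i,m}$ and $e_{i,m}$ run through $\mu_k$ and $e_k$, $k\in I_i$, in decreasing order of $k$. The intervals $J_{i,m}$ are disjoint and lie in $[2^{k_0},\infty)$. With $L$ and $x_i$ as in \eqref{construction}, define
\[
d_k:=\big\langle\A\big[(\mu_k+L)^{-1}-(2\mu_k+L)^{-1}\big]x_i,\,e_k\big\rangle\qquad(k\in I_i).
\]
If $e_k=e_{i,m}$, then $\langle\A(\lambda+L)^{-1}x_i,e_k\rangle=g\zeta$ in the notation of Lemma \ref{transplant}. Here $g=\frac12$ for $\lambda=\mu_k$ and $g=\frac13$ for $\lambda=2\mu_k$. However the later blocks are chosen, we therefore have
\[
\Big|d_k-\frac{N^{-1/2}w_m(1+z_m)}{(2+z_m)(3+z_m)}\Big|\le\frac cN .
\]
So $|d_k|\ge c_1N^{\beta_i-1/2}$ for $m\ge N/2$ and large $N$, where $c_1>0$ depends only on $\beta_1$. Since $\beta_i>\beta$, we can fix $N$ so large that
\begin{equation}\label{large}
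\sum_{k\in I_i}b_k|d_k|\ge\tfrac12c_1N^{1/2+\beta_i}\,b_{k_0+3hN}\ge i .
\end{equation}

\emph{Step 2: the family.} Once all blocks are fixed, choose $\varepsilon_k$ of modulus one with $\varepsilon_kd_k=|d_k|$. Put $\chi(t):=e^{-t}-e^{-2t}$, $Cu:=\langle u,e_{k_*}\rangle$, and, for $u\in D$,
\[
\Phi(t)u:=\sum_i\sum_{k\in I_i}\varepsilon_kb_k\,\chi(\mu_kt)\,\langle\A u,e_k\rangle,\qquad
A(t)u:=Lu-\big(\mu_{k_*}Cu+\Phi(t)u\big)e_{k_*}.
\]
We have $0\le\chi(t)\le\min\{t,1/t\}$ and $|\chi'|\le1$. In particular
\begin{equation}\label{chi}
\sum_k\chi(\mu_kt)\le c\min\{1,1/t\}.
\end{equation}
Thus $A(t)\in\cL(D,X)$. As $A(t)-L$ has rank one, $\rb(A(t)-\A)\le a$, and $A(t)\in\MR$ by \eqref{sa}. If $n\ge2$ and $|t-s|\le4^{-n}$, then splitting the sum at $k=n$ gives
\[
\sum_kb_k|\chi(\mu_kt)-\chi(\mu_ks)|\le c(2^{-n}+b_n)\le cb_n .
\]
So \eqref{modulus} holds with $\eta=0$ and
\[
\omega(t):=c\,\ell(t)^{-1/2-\beta}(\log\ell(t))^{-2},\qquad\ell(t):=2+\log(\tau/t).
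\]
Since $\kappa(\frac12+\beta)=1$, we get $\int_0^\tau\omega(t)^\kappa dt/t=c\int_2^\infty\ell^{-1}(\log\ell)^{-2\kappa}d\ell<\infty$. This proves $\mathbf{(H_{a,\kappa})}$.

\emph{Step 3: the solutions.} The span of the $i$-th block is invariant under $L$ and orthogonal to $e_{k_*}$, and $A(t)e_{k_*}=0$. Hence
\[
U(t,0)x_i=e^{-tL}x_i+\Big(\int_0^t\Phi(r)e^{-rL}x_i\,dr\Big)e_{k_*},
\]
and the integral equals $CU(t,0)x_i$. By \eqref{neumann}, $-L$ generates a bounded analytic semigroup, and so $\|\A e^{-rL}\|\le c/r$ for all $r>0$. With \eqref{chi} this gives $|\Phi(r)e^{-rL}x_i|\le c/r^2$. Finally, the resolvent is the Laplace transform of the semigroup, so \eqref{large} gives
\[
\int_0^\infty\Phi(r)e^{-rL}x_i\,dr=\sum_{k\in I_i}\varepsilon_kb_kd_k\ge i .
\]
The asserted inequality follows. It rules out both the boundedness of $U(t,0)$ and \eqref{adm} for $s=0$. A bounded functional is admissible for every semigroup.
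\end{proof}

\section{Example}\label{sec:4}

We return to the observed heat equation of \cite[Section 4]{K21}. Let $\Omega\subset\mathbb R^n$, $n\ge2$, be a bounded $C^2$ domain whose boundary is the union of disjoint closed sets $\Gamma_0$ and $\Gamma_1\neq\emptyset$. Let $X:=L^2(\Omega)$ and $Y:=L^2(\Gamma_1)$. Let $D$ consist of the functions in $H^2(\Omega)$ that vanish on $\Gamma_0$ and whose normal derivative vanishes on $\Gamma_1$. We take the self-adjoint operator $\A:=-\Delta$ on $D$, and $Cu:=u|_{\Gamma_1}$.

The trace inequality $\|Cu\|_Y^2\le c\|u\|\,\|u\|_{H^1}$ gives $\|C(\lambda+\A)^{-1}\|\le c\lambda^{-3/4}$ for $\lambda\ge1$. For $\theta<4$ it follows that $\nu=\infty$ and $\rho=1$.

Let $\theta=4$. Then $W$ is bounded, and we claim that it does not tend to zero. For large $\lambda$ the function $u_\lambda:=(1-\sqrt\lambda\operatorname{dist}(\cdot,\Gamma_1))_+$ lies in the form domain of $\A$. It satisfies $Cu_\lambda=1$ and
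\[
\|(\lambda+\A)^{1/2}u_\lambda\|^2=\lambda\|u_\lambda\|^2+\|\nabla u_\lambda\|^2\le c\lambda^{1/2}.
\]
So $\lambda^{1/4}\|C(\lambda+\A)^{-1/2}\|$ is bounded away from zero. On the other hand, the formula $(\lambda+\A)^{-1/2}=\frac1\pi\int_0^\infty\mu^{-1/2}(\lambda+\mu+\A)^{-1}d\mu$ bounds this quantity by $c\sup_{\mu\ge\lambda}W(\mu)$. This proves the claim. Hence
\[
\nu=0,\qquad\rho=\sin\frac\pi4=\frac1{\sqrt2},\qquad\kappa_\rho=\frac43 .
\]

By Theorems \ref{radius} and \ref{family}, the estimate
\begin{equation}\label{heat}
\int_s^\tau\|U(t,s)u_0\|_{L^2(\Gamma_1)}^4\,dt\le\gamma^4\|u_0\|_{L^2(\Omega)}^4\qquad(u_0\in D,\ 0\le s<\tau)
\end{equation}
holds for every family that satisfies $\mathbf{(H_{a,\kappa})}$ with $a<1/\sqrt2$ and $\kappa<\kappa_a$. The converse follows from Remark \ref{affine} and Theorem \ref{counter}. Indeed, $\A$ has the required eigenvalues by Weyl's law, and their traces on $\Gamma_1$ are nonzero by unique continuation. In Step 3 of the proof of Theorem \ref{counter}, the trace of $e^{-tL}x_i$ has norm at most $c/t$, while the coefficient of $e_{k_*}$ has modulus at least $i-c/t$. Therefore \emph{every family satisfying $\mathbf{(H_{a,\kappa})}$ obeys an estimate \eqref{heat} if and only if}
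\[
a<\frac1{\sqrt2}\qquad\text{and}\qquad\kappa<\frac{2\pi}{\pi+2\arcsin a}.
\]

For instance, let $\Omega$ be convex and $\Gamma_0=\emptyset$, so that $\sum_{j,k}\|\partial_j\partial_ku\|^2\le\|\Delta u\|^2$ on $D$ \cite[Section 3.1]{G85}. Consider
\[
A(t)u:=-\Delta u+\sum_{j,k=1}^nb_{jk}(t,\cdot)\,\partial_j\partial_ku,\qquad\sum_{j,k}|b_{jk}(t,x)|^2\le a^2<\frac12,
\]
with complex coefficients that are merely measurable in $x$. Then \eqref{heat} holds as soon as the maps $t\mapsto b_{jk}(t,\cdot)\in L^\infty(\Omega)$ have a modulus of continuity $\omega$ with $\int_0^\tau\omega(t)^{4/3}\,dt/t<\infty$.

\end{document}
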